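# Curvature tests and Ritz values in truncated conjugate gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated Newton and SQP methods continue their conjugate gradient iterations as long as each direction has a Rayleigh quotient at least $\nu>0$. We show that, in exact arithmetic, the Ritz values $\theta_1\le\dots\le\theta_i$ obtained from $i$ accepted directions satisfy
$$\nu\le m\,\theta_l+\sqrt{\theta_l\,\theta_{i+1-(m+1)l}}\qquad(1\le l\le i,\ m=0,1,\dots),$$
where $\theta_s=0$ for $s\le0$. For a compact operator with $N$ distinct eigenvalues above $\nu$ and none equal to $\nu$, the largest number of accepted directions, over all right-hand sides, lies between $N$ and $2N$. We also consider a truncated SQP algorithm in Hilbert spaces, with bounded data and reduced Hessians whose $s$th largest eigenvalue is $O(s^{-\beta})$. Its penalty parameter stays bounded if $\nu$ decreases like the optimality residual raised to a power at most $(1+\beta)/(2+\beta)$. For any larger power, the penalty parameter can diverge.

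**Key-words:** Borsuk–Ulam theorem – curvature test – mesh independence – Ritz value – sequential quadratic programming – truncated conjugate gradient algorithm.

## 1 Introduction

We study the approximate solution, by conjugate gradient (CG) iterations, of a linear system
$$Hu=v,\tag{1.1}$$
where $H$ is a bounded self-adjoint operator, possibly indefinite, on a real Hilbert space $U$. Following Dembo and Steihaug [2], a conjugate direction $p_j$ is accepted only if
$$\langle p_j,Hp_j\rangle\ge\nu\|p_j\|^2,\tag{1.2}$$
where $\nu>0$ is a threshold. The first rejection ends the iterations.

In the truncated SQP algorithm of Chauvier, Fuduli and Gilbert [1], $H$ is the reduced Hessian of the Lagrangian. After $i\ge1$ accepted directions, the approximate solution is $Jv$, with
$$J=\sum_{j=0}^{i-1}\frac{\langle p_j,\cdot\rangle\,p_j}{\langle p_j,Hp_j\rangle}.\tag{1.3}$$
The convergence proof in [1] rests on the estimate $\|J\|\le(\dim U)/\nu$. The algorithm, however, is meant for discretized optimal control problems. There $\dim U$ grows when the mesh is refined, while $H$ often approximates a compact operator and has few eigenvalues of significant size. This suggests a question: *can the spectrum of $H$ take the place of the dimension?* In particular, how many directions can pass (1.2) for a given $H$, and how large can the eigenvalues of $J$ be?

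The estimates we know of do not involve the spectrum. The factor $\dim U$ goes back to [2]. It also appears in the work of Lim and Roosta [8, Lemma 1] and of Smee and Roosta [14], who apply (1.2) to the MINRES residuals and multiply the threshold by the dimension to compensate. The test of positivity alone is studied in [9]. Royer, O'Neill and Wright [12] obtain dimension-free bounds for a different algorithm, which adds tests on the iterates and on the decay of the residuals.

The estimate by the dimension uses only the conjugacy of the directions. We use their angles as well. Let $\theta_1\le\dots\le\theta_i$ be the Ritz values of $H$ on the span of the accepted directions, so that the nonzero eigenvalues of $J$ are the $1/\theta_l$. Put $\theta_s=0$ for $s\le0$. Our main result is that
$$\nu\le m\,\theta_l+\sqrt{\theta_l\,\theta_{i+1-(m+1)l}}\qquad\text{for all integers }1\le l\le i,\ m\ge0.\tag{1.4}$$
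The case $l=1$, $m=i$ is the known estimate $\|J\|\le i/\nu$. The case $m=0$ reads $\theta_l\theta_{i+1-l}\ge\nu^2$, so every Ritz value below the threshold is matched by one above it. The other cases say that each very small Ritz value requires many large ones. Conjugacy alone gives nothing of the kind: conjugate unit vectors with Rayleigh quotients $\nu$ and mutual inner products $1/2$ have the Ritz values $2\nu/(i+1),2\nu,\dots,2\nu$.

Section 2 collects the properties of the directions that we need. In section 3, we prove (1.4) and use it to answer the questions above. We also cover the two-sided test of Grippo, Lampariello and Lucidi [4]. Section 4 applies the results to the algorithm of [1]. Arithmetic is exact throughout.

### Notation

The *Ritz values* of $H$ on a finite dimensional subspace are the eigenvalues of its compression to that subspace. We denote by $\mu_s(H)$ the supremum, over the subspaces of dimension $s$, of the smallest Ritz value. For a matrix, this is the $s$th largest eigenvalue. Thus $\theta_{i+1-s}\le\mu_s(H)$ for $1\le s\le i$.

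## 2 The conjugate directions

Starting from $p_0=r_0=v$, the CG iterations compute
$$r_{j+1}=r_j-\frac{\|r_j\|^2}{\langle p_j,Hp_j\rangle}Hp_j,\qquad p_{j+1}=r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,p_j.\tag{2.5}$$
We speak of a *run* of length $i$ when $\langle p_j,Hp_j\rangle\ne0$ for $0\le j<i$. The residuals are then orthogonal, the directions are conjugate, and both span the Krylov spaces of $(H,v)$; see [5]. These facts do not require $H$ to be definite.

We set $w_j=p_j/\|p_j\|$ and call $\rho_j=\langle w_j,Hw_j\rangle$ the *curvature* of $w_j$. A run in which all the $\rho_j$ are at least $\nu$ is a *$\nu$-run*. The $j$th MINRES residual is a multiple of $w_j$, since it lies in the span of $w_0,\dots,w_j$ and is conjugate to $w_0,\dots,w_{j-1}$. Our results therefore apply to it as well.

### 2.1 Angles

By (2.5), $p_j=\|r_j\|^2\sum_{s\le j}r_s/\|r_s\|^2$. Put $\tau_j=\frac12\log\sum_{s\le j}\|r_s\|^{-2}$. Orthogonality of the residuals gives the following form of an identity of [5]:
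$$\langle w_j,w_k\rangle=e^{-|\tau_j-\tau_k|},\qquad\tau_0<\dots<\tau_{i-1}.\tag{2.6}$$
We call *chain* any finite family of conjugate vectors whose Gram matrix $G$ has the form (2.6). Every subfamily of a chain is a chain.

Let $q_j=e^{\tau_{j-1}-\tau_j}\in\,]0,1[$. The vectors $w_0$ and $(w_j-q_jw_{j-1})/(1-q_j^2)^{1/2}$, $j\ge1$, are orthonormal. Hence $B^\top GB=I$ for an upper bidiagonal matrix $B$ with positive diagonal and negative superdiagonal. It follows that $G^{-1}=BB^\top$ is tridiagonal, with negative off-diagonal entries.

The Ritz values of a chain are those of $H$ on its span. They are the eigenvalues of $Ry=\theta Gy$, where $R=\operatorname{diag}(\rho_j)$. When the curvatures are positive, the operator $J=\sum_j\langle w_j,\cdot\rangle w_j/\rho_j$ satisfies $JHw_j=w_j$ and vanishes on the orthogonal complement of the span. Its nonzero eigenvalues are therefore the $1/\theta_l$.

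### 2.2 Splitting a Ritz vector

Let $V$ be the Sobolev space $H^1(\mathbb R)$ with the inner product $(\phi,\psi)=\frac12\int(\phi\psi+\phi'\psi')$. For an interval $I$, put $\|\phi\|_I^2=\frac12\int_I(\phi^2+\phi'^2)$. The function $e_\tau=e^{-|\cdot-\tau|}$ satisfies $-e_\tau''+e_\tau=2\delta_\tau$, so that
$$(e_\tau,\phi)=\phi(\tau)\quad\text{and}\quad|\phi(\tau)|\le\|\phi\|\qquad\text{for all }\phi\in V.\tag{2.7}$$
By (2.6), the map $w_j\mapsto e_{\tau_j}$ extends to an isometry from the span of a chain into $V$. We use it to identify that span with a subspace of $V$.

**Proposition 2.1** *Consider a chain of $i$ vectors with positive curvatures, and let $1\le l\le i$. There are disjoint open intervals $I_1,\dots,I_l$ and unit vectors $\psi_1,\dots,\psi_l\in V$ such that $\psi_b$ vanishes outside $I_b$ and*
$$\sum_{\tau_j\in I_b}\frac{\psi_b(\tau_j)^2}{\rho_j}=\frac1{\theta_l},\qquad b=1,\dots,l.\tag{2.8}$$

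PROOF. Let $Ry=\theta_lGy$, with $y\ne0$. Then $R^{1/2}y$ is an eigenvector of $R^{1/2}G^{-1}R^{1/2}$ for its $l$th smallest eigenvalue. This matrix is symmetric and tridiagonal, with negative off-diagonal entries. By the discrete Sturm theorem [3], such an eigenvector has exactly $l-1$ sign changes once its zero entries are deleted.

The function $\psi=\sum_jy_je_{\tau_j}$ satisfies $\psi(\tau_j)=(Gy)_j=\rho_jy_j/\theta_l$. It thus has $l-1$ zeros that cut $\mathbb R$ into open intervals $I_1,\dots,I_l$, on none of which it vanishes identically. By (2.7),
$$(\psi,\phi)=\theta_l\sum_j\psi(\tau_j)\phi(\tau_j)/\rho_j\qquad\text{for all }\phi\in V.$$
Take $\phi=\psi\mathbf 1_{I_b}$, which belongs to $V$. The left-hand side is then $\|\phi\|^2$, and (2.8) holds for $\psi_b=\phi/\|\phi\|$. □

### 2.3 Alternating sums

Consecutive vectors of a chain tend to cancel when they are combined with alternating signs. The next proposition provides a whole sphere of sign patterns that retain this cancellation. The device of using sign functions with few changes, together with the Borsuk–Ulam theorem, comes from the Hobby–Rice theorem [6] and the theory of widths [11].

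**Proposition 2.2** *Let $I$ be an open interval containing $n\ge1$ of the points $\tau_j$. Let $\psi\in V$ be a unit vector vanishing outside $I$, and let $m\ge0$ be an integer. There is a continuous odd map $a\mapsto(\varepsilon_j(a))_{\tau_j\in I}$, from the unit sphere of $\mathbb R^{m+1}$ to $[-1,1]^n$, such that*
$$\sum_{\tau_j\in I}\big(1-|\varepsilon_j|\big)\le m,\tag{2.9}$$
$$\Big|\sum_{\tau_j\in I}\varepsilon_j\,\psi(\tau_j)\phi(\tau_j)\Big|\le\|\phi\|_I\qquad\text{for all }\phi\in V.\tag{2.10}$$

PROOF. Renumber the points of $I$ as $\tau_1<\dots<\tau_n$. Let $\pi_a(t)=\sum_{s=0}^ma_st^s$ and define
$$S_j=\frac{(-1)^j}2\int_j^{j+1}\operatorname{sign}\pi_a\quad(0\le j\le n),\qquad\varepsilon_j=S_j-S_{j-1}=\frac{(-1)^j}2\int_{j-1}^{j+1}\operatorname{sign}\pi_a\quad(1\le j\le n).$$
These quantities are odd in $a$, and continuous by dominated convergence.

We claim that $1-|\varepsilon_j|\le\sum_t\max(0,1-|t-j|)$, where $t$ runs over the real roots of $\pi_a$. This is clear if $j$ is a root. Otherwise, $1-|\varepsilon_j|$ is at most the measure of the part of $[j-1,j+1]$ where $\pi_a$ does not have the sign of $\pi_a(j)$. On each side of $j$, this part lies beyond the nearest root, which proves the claim. There are at most $m$ roots, and $\sum_j\max(0,1-|t-j|)\le1$ for each of them. This gives (2.9).

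Let $S$ be the step function on $I$ that takes the values $S_0,\dots,S_n$ in turn, with jumps at $\tau_1,\dots,\tau_n$. The product $\psi\phi$ vanishes at both ends of $I$, finite or not. The sum in (2.10) is therefore equal to $-\int_IS\,(\psi\phi)'$. Since $|S|\le\frac12$, its modulus is at most
$$\frac12\int_I\big(|\psi'||\phi|+|\psi||\phi'|\big)\le\|\psi\|_I\|\phi\|_I=\|\phi\|_I.\qquad\square$$

### 2.4 Prescribed runs

Our examples come from two elementary constructions, in the spirit of [5, 13]. For $q\in[0,1]^{i-1}$, let $G(q)$ be the symmetric matrix with unit diagonal and entries $q_{j+1}\cdots q_k$ for $0\le j<k<i$.

**Proposition 2.3** *For any $q\in\,]0,1[^{i-1}$, there is a positive definite matrix $H$ of order $i$ with a run of length $i$ whose Gram matrix is $G(q)$ and whose curvatures all equal $\nu$. The eigenvalues of $H$, which are also the Ritz values of the run, are those of $\nu G(q)^{-1}$.*

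PROOF. Let $f_0,\dots,f_{i-1}$ be the canonical basis. Put $v=w_0=f_0$ and $w_j=q_jw_{j-1}+(1-q_j^2)^{1/2}f_j$. Let $W$ be the matrix with columns $w_j$, and $H=\nu W^{-\top}W^{-1}$. Then $W^\top W=G(q)$ and $W^\top HW=\nu I$.

Since $W^{-1}$ is bidiagonal, $H$ is tridiagonal, and its off-diagonal entries are nonzero. The Krylov spaces are thus spanned by the successive $w_j$. Being conjugate, the $w_j$ are multiples of the CG directions. The multiples are positive because $\langle w_j,v\rangle>0$ and $\langle p_j,v\rangle=\|r_j\|^2>0$. □

For an integer $h\ge1$, let $G_h$ be the matrix $G(q)$ of order $h$ with all $q_j$ equal to $\gamma=(h-1)/(h+1)$. This is the Toeplitz matrix of [7]. Its eigenvalues are at least the minimum $(1-\gamma)/(1+\gamma)$ of its symbol. Its Rayleigh quotient at the vector of ones is $h-(h^2-1)(1-\gamma^h)/(2h)$. Hence
$$\lambda_{\min}(G_h)\ge1/h\quad\text{and}\quad\lambda_{\max}(G_h)>h/2.\tag{2.11}$$

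The second construction joins several runs without modifying $H$.

**Proposition 2.4** *Let $E_1,\dots,E_n$ be finite dimensional invariant subspaces on which $H$ is positive definite, with pairwise disjoint spectra. Suppose that $v_b\in E_b$ generates a run of length $\dim E_b$. Then $H$ has runs of length $\sum_b\dim E_b$ whose curvatures are arbitrarily close to those of the $n$ given runs, placed end to end.*

PROOF. Let $\pi_b$ be the characteristic polynomial of $H$ on $E_1\oplus\dots\oplus E_{b-1}$, with $\pi_1=1$. The operator $\pi_b(H)$ is invertible on $E_b$, so we can put $v(t)=\sum_bt^b\pi_b(H)^{-1}v_b$.

List the vectors $t^{-b}H^s\pi_b(H)v(t)$, $0\le s<\dim E_b$, in the lexicographic order of $(b,s)$. They span the successive Krylov spaces of $v(t)$. When $t\downarrow0$, they tend to the linearly independent vectors $H^sv_b$. Up to scalar factors, the CG directions are obtained from this list by the Gram–Schmidt process for $\langle\cdot,H\cdot\rangle$. The result follows from the continuity of this process and the conjugacy of the subspaces $E_b$. □

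## 3 The Ritz values and their consequences

### 3.1 The main inequalities

**Theorem 3.1** *The Ritz values of a chain of $i$ vectors with curvatures at least $\nu>0$ satisfy* (1.4). *In particular, this holds for every $\nu$-run.*

PROOF. We may assume that $\nu>m\theta_l$. Take the intervals $I_b$ and the functions $\psi_b$ of Proposition 2.1. By (2.8), each interval contains some $\tau_j$, so Proposition 2.2 applies to each of them. For a unit vector $a\in\mathbb R^{m+1}$, put
$$z_b(a)=\sum_{\tau_j\in I_b}\varepsilon_j(a)\,\psi_b(\tau_j)\,w_j.$$

We first bound the curvature along $z_b$ from below. Set $\omega_j=\psi_b(\tau_j)^2/\rho_j$. By (2.7) and (2.8), we have $\omega_j\le1/\nu$ and $\sum_j\omega_j=1/\theta_l$. Then (2.9) gives
$$\sum_j|\varepsilon_j|\omega_j\ge\frac1{\theta_l}-\frac m\nu>0.$$
Using conjugacy, $\rho_j\ge\nu$ and the Cauchy–Schwarz inequality, we obtain
$$\langle z_b,Hz_b\rangle=\sum_j\rho_j^2\varepsilon_j^2\omega_j\ge\nu^2\theta_l\Big(\sum_j|\varepsilon_j|\omega_j\Big)^2\ge\frac{(\nu-m\theta_l)^2}{\theta_l}.\tag{3.12}$$

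Now let $n=(m+1)l$. Write a unit vector of $\mathbb R^n$ as $a=(a^1,\dots,a^l)$, with $a^b\in\mathbb R^{m+1}$, and define
$$z(a)=\sum_{b=1}^l\|a^b\|\;z_b\big(a^b/\|a^b\|\big),$$
where the terms with $a^b=0$ are omitted. This map is continuous and odd. The vectors $z_b$ involve disjoint sets of indices, so they are conjugate. Hence $\langle z,Hz\rangle$ also satisfies the lower bound (3.12). On the other hand, (2.7) and (2.10) yield
$$|(z,\phi)|\le\sum_b\|a^b\|\,\|\phi\|_{I_b}\le\|\phi\|\qquad\text{for all }\phi\in V,$$
so that $\|z\|\le1$.

By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ has a zero. We can therefore choose $a$ such that $z(a)$ is orthogonal to the Ritz vectors of the $\min(n-1,i)$ largest Ritz values. If $n>i$, this forces $z=0$, which contradicts (3.12). Thus $n\le i$, and
$$\frac{(\nu-m\theta_l)^2}{\theta_l}\le\langle z,Hz\rangle\le\theta_{i+1-n}\|z\|^2\le\theta_{i+1-n}.$$
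This is (1.4). □

For $m=\lfloor i/l\rfloor$, the square root in (1.4) vanishes and we get
$$\theta_l\ge\frac{\nu}{\lfloor i/l\rfloor}.\tag{3.13}$$
This is the exact infimum of $\theta_l$ over the $\nu$-runs of length $i$. To see this, use Proposition 2.3 and let each $q_j$ tend to $0$ or $1$. We can arrange that $G(q)$ tends to a block diagonal matrix with $l$ blocks of ones of order $\lfloor i/l\rfloor$, the remaining blocks being of order one. Then $\theta_1,\dots,\theta_l$ tend to $\nu/\lfloor i/l\rfloor$.

When $i=(m+1)l$, the right-hand side of (1.4) tends to $\nu$ in the same example. Consequently, there is no pair $(l,m)$ for which (1.4) can be improved by a constant factor.

The iterations of [4] continue through directions of negative curvature, provided these are not too flat. Theorem 3.1 covers this case as well.

**Corollary 3.2** *Suppose that $|\rho_j|\ge\nu$ throughout a run. Then* (1.4) *holds for the list of its positive Ritz values, with $i$ replaced by their number. The same is true for the moduli of its negative Ritz values.*

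PROOF. The directions of positive curvature form a chain. By Sylvester's law of inertia, their number is that of the positive Ritz values of the run. By Cauchy's interlacing theorem, these positive Ritz values dominate those of the chain, term by term. The right-hand side of (1.4) is nondecreasing in each Ritz value, which proves the first claim. Replacing $H$ by $-H$ leaves (2.5) unchanged and gives the second. □

### 3.2 The number of accepted directions

Let $N(t)$ be the number of points of the spectrum of $H$ in $[t,+\infty[$, counted without multiplicity. Let $i^*(\nu)$ be the largest length of a $\nu$-run of $H$, over all right-hand sides.

**Theorem 3.3**

(i) *For each integer $m\ge1$, a run contains at most $(1+1/m)\,N(\nu/m)$ directions of curvature at least $\nu$.*

(ii) *If $H$ is compact and $\nu$ is not an eigenvalue, then $N(\nu)\le i^*(\nu)\le2N(\nu)$. Both bounds are attained by some matrices, for every value $N(\nu)\ge1$.*

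(iii) *Let $H=\operatorname{diag}(s^{-\beta})_{s\ge1}$ on $\ell^2$, and suppose that $\nu$ is not an eigenvalue. If $0<\beta\le1$, then $i^*(\nu)\ge2N(\nu)-1$. If $\beta>1$, then $\limsup_{\nu\downarrow0}i^*(\nu)/N(\nu)\le(1+\beta)^{1/\beta}<2$.*

PROOF. (i) Consider the chain formed by the directions in question. Let $i$ be its length and $l$ the number of its Ritz values below $t=\nu/m$. If $l\ge1$, (3.13) gives $\lfloor i/l\rfloor\ge m+1$. In all cases, at least $mi/(m+1)$ Ritz values are $\ge t$.

Let $F$ be the span of the corresponding Ritz vectors, and $P$ the spectral projector of $H$ on $[t,+\infty[$. A nonzero vector in the kernel of $P$ has a Rayleigh quotient below $t$, so $P$ is injective on $F$. Since $F$ lies in a Krylov space, $PF$ lies in the span of the vectors $H^sPv$, which has dimension at most $N(t)$. Hence $mi/(m+1)\le N(t)$.

(ii) The upper bound is (i) with $m=1$. For the lower bound, apply Proposition 2.4 to one eigenvector for each eigenvalue above $\nu$.

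The lower bound is attained by a matrix of order $N$ with $N$ distinct eigenvalues above $\nu$. For the upper bound, use Proposition 2.3 with $i=2N$, taking $q_j=1/2$ for odd $j$ and $q_j$ small for even $j$. Then $H$ has $N$ eigenvalues near $2\nu$ and $N$ near $2\nu/3$.

(iii) Taking the trace of $J$ gives $\sum_l1/\theta_l=\sum_j1/\rho_j$. Consider an invariant plane with two distinct positive eigenvalues, and choose the right-hand side so that $\rho_0$ is their harmonic mean. The trace identity shows that $\rho_1=\rho_0$.

Let $\beta\le1$ and $N=N(\nu)\ge1$. For $1\le s<N$, pair the indices $s$ and $2N-s$. By concavity, $\frac12\big(s^\beta+(2N-s)^\beta\big)\le N^\beta<1/\nu$, so the harmonic mean of each pair of eigenvalues exceeds $\nu$. Proposition 2.4, applied to these planes and to the $N$th eigenvector, gives a $\nu$-run of length $2N-1$.

For any $\beta>0$, the trace identity and $\theta_{i+1-s}\le s^{-\beta}$ give
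$$\frac{i^{1+\beta}}{1+\beta}\le\sum_{s=1}^is^\beta\le\frac i\nu.$$
The last claim follows, since $N(\nu)\sim\nu^{-1/\beta}$. □

For a compact operator, the curvature test is therefore a stopping criterion by itself. Applying (i) to $H$ and $-H$ shows that the two-sided test accepts at most twice as many directions as there are distinct eigenvalues of modulus at least $\nu$.

### 3.3 The size of $J$

Suppose now that only upper bounds on the eigenvalues are known, in the form of a sequence $\bar\mu_1\ge\bar\mu_2\ge\dots\ge0$. Let $\mathcal H$ be the class of the operators, in any dimension, such that $\mu_s(H)\le\bar\mu_s$ whenever $s\le\dim U$. Define
$$h_l=\#\{s\ge1:\ \bar\mu_{sl}>s\nu\}.$$
The next theorem shows that, when $h_l\ge1$, this integer determines the worst case of the $l$th eigenvalue of $J$ to within a factor $8$.

**Theorem 3.4** *If $H\in\mathcal H$, every $\nu$-run of length at least $l$ satisfies*
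$$1/\theta_l\le\max(1,4h_l)/\nu.$$
*If $h_l\ge1$, some matrix in $\mathcal H$ has a $\nu$-run with $1/\theta_l>h_l/(2\nu)$.*

PROOF. Put $h=h_l$ and $\xi=\nu/\theta_l$. We have $\theta_{i+1-(h+1)l}\le\bar\mu_{(h+1)l}\le(h+1)\nu$. Dividing (1.4), with $m=h$, by $\theta_l$ gives
$$\xi\le h+\sqrt{(h+1)\xi}.$$
If $h=0$, then $\xi\le1$. If $h\ge1$ and $\xi\ge4h$, the right-hand side is at most $(1/4+1/\sqrt2)\,\xi<\xi$, which is impossible.

For the second claim, let $G(q)$ be block diagonal with $l$ copies of $G_h$. By (2.11), the $hl$ eigenvalues of $\nu G(q)^{-1}$ are at most $h\nu<\bar\mu_{hl}$, and $l$ of them are below $2\nu/h$. These strict inequalities persist when the zero components of $q$ are replaced by small positive numbers. Proposition 2.3 then gives the run. □

For $l=1$, the dimension in the estimate of [1] is thus replaced by $\max(1,4h_1)$, where $h_1$ is the largest $s$ such that $s$ of the bounds exceed $s\nu$. If $\bar\mu_s=Ks^{-\beta}$ with $\beta\ge0$, the worst case of $\|J\|$ is of exact order $\nu^{-(2+\beta)/(1+\beta)}$ as $\nu\downarrow0$.

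## 4 Mesh independent convergence of truncated SQP

We now minimize $f:X\to\mathbb R$ subject to $c(x)=0$, where $c:X\to Y$ and $X$, $Y$ are real Hilbert spaces. At an iterate $x_k$, write $c_k=c(x_k)$ and $\nabla f_k=\nabla f(x_k)$. The algorithm of [1] is given a right inverse $A_k^-$ of $c'(x_k)$, an isomorphism $Z_k$ from $U$ onto the kernel of $c'(x_k)$, and a self-adjoint operator $M_k$. It forms
$$g_k=Z_k^*\nabla f_k,\qquad H_k=Z_k^*M_kZ_k,\qquad v_k=-g_k+Z_k^*M_kA_k^-c_k.$$
We measure optimality by $\chi_k=\|g_k\|+\|c_k\|$. The constants are $\omega\in\,]0,\frac12[$, $\bar\sigma>0$ and $\sigma_{-1}>0$.

ALGORITHM TSQP (one iteration, from [1]):

1. *Stopping test.* Stop if $\chi_k=0$.
2. *Inner iterations.* Choose $\nu_k>0$ and make a $\nu_k$-run on $H_ku=v_k$, of any finite length $i$. Define $J_k$ by (1.3) if $i\ge1$, and $J_k=I$ if $i=0$.
3. *Direction and multiplier.* Set $d_k=-A_k^-c_k+Z_kJ_kv_k$ and $\tilde\lambda_k=-(A_k^-)^*(\nabla f_k-M_kZ_kJ_kg_k)$.
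4. *Penalty parameter* [10]. If $\sigma_{k-1}\ge\|\tilde\lambda_k\|+\bar\sigma$, keep $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\max(1.5\,\sigma_{k-1},\|\tilde\lambda_k\|+\bar\sigma)$.
5. *Line-search.* Let $\Theta_k=f+\sigma_k\|c\|$ and $\Delta_k=\langle\nabla f_k,d_k\rangle-\sigma_k\|c_k\|$. Starting from $\alpha=1$, multiply $\alpha$ by factors in a fixed compact subset of $]0,1[$ until $\Theta_k(x_k+\alpha d_k)\le\Theta_k(x_k)+\omega\alpha\Delta_k$. Call the result $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

Substituting the definitions, as in [1, Proposition 2.2], gives
$$\Delta_k=-\langle g_k,J_kg_k\rangle+\langle\tilde\lambda_k,c_k\rangle-\sigma_k\|c_k\|.\tag{4.14}$$

Fast local convergence calls for a threshold that vanishes with $\chi_k$. We consider the rule
$$\nu_k\ge\min(\nu',\nu''\chi_k^a),\tag{4.15}$$
where $\nu',\nu''>0$ and $a\ge0$. The value $a=1$ is suggested in [1], where the boundedness of $\{\tilde\lambda_k\}$ is an assumption. We ask for which exponents this boundedness can be proved uniformly in the dimension.

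**Assumptions 4.1** There are constants $K\ge1$ and $\beta\ge0$ such that:

(i) the derivatives of $f$ and $c$ are $K$-Lipschitz on $X$;

(ii) $|f(x_k)|$, $\|\nabla f_k\|$, $\|c_k\|$, $\|A_k^-\|$, $\|Z_k\|$ and $\|M_k\|$ are at most $K$;

(iii) $\mu_s(H_k)\le Ks^{-\beta}$ for all $k$ and all $s\le\dim U$.

For $\beta=0$, condition (iii) follows from (ii) after enlarging $K$.

**Theorem 4.2** *Let $a_*=(1+\beta)/(2+\beta)$.*

(i) *Suppose that Assumptions* 4.1 *and* (4.15) *hold, with $a\le a_*$. Then*
$$\sup_k\sigma_k\le C\quad\text{and}\quad\sum_k\chi_k^{2+a/a_*}\le C,$$
*where $C$ depends only on $K$, $\beta$ and the constants of the algorithm. If $\beta>0$, iteration $k$ accepts at most $2(K/\nu_k)^{1/\beta}$ conjugate directions.*

(ii) *For every $\beta\ge0$ and $a>a_*$, there are a problem on $\mathbb R\times\ell^2$ and operators $M_k$ for which Assumptions* 4.1 *hold, equality holds in* (4.15), *and $\sigma_k\to\infty$. In this example, the inner iterations are continued until the residual vanishes.*

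PROOF. The letter $C$ stands for various positive constants with the stated dependence.

(i) Put $\eta=a/a_*\in[a,1]$. Since $\chi_k\le C$, (4.15) gives $\nu_k\ge\chi_k^a/C$. Theorem 3.4, with $h_1\le(K/\nu_k)^{1/(1+\beta)}$, then yields
$$\|J_k\|\le C\chi_k^{-\eta}\quad\text{and hence}\quad\|J_k\|\,\chi_k\le C.\tag{4.16}$$
These bounds also hold when $J_k=I$. It follows that $\|\tilde\lambda_k\|\le C$. By Step 4, the sequence $\{\sigma_k\}$ is nondecreasing and at most $C$.

Let $\delta_k=\langle g_k,J_kg_k\rangle+\|c_k\|$. By (4.14) and Step 4, $-\Delta_k\ge\delta_k/C$. From (4.16) and $\|J_kg_k\|^2\le\|J_k\|\langle g_k,J_kg_k\rangle$, we obtain
$$\|d_k\|^2\le C\big(\|c_k\|^2+\|J_kg_k\|^2+\|J_k\|^2\|c_k\|^2\big)\le C\chi_k^{-\eta}\delta_k.$$
Since $c'(x_k)d_k=-c_k$, the Lipschitz assumption gives
$$\Theta_k(x_k+\alpha d_k)\le\Theta_k(x_k)+\alpha\Delta_k+C\alpha^2\|d_k\|^2\qquad\text{for }\alpha\in[0,1].$$
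The line-search therefore returns $\alpha_k\ge\chi_k^\eta/C$.

We next show that $\delta_k\ge\chi_k^2/C$. We have $\|c_k\|^2\le K\delta_k$, which settles the case $J_k=I$. Otherwise, the first term of (1.3) gives $\langle g_k,J_kg_k\rangle\ge\langle g_k,v_k\rangle^2/(K\|v_k\|^2)$. Moreover,
$$\frac{|\langle g_k,v_k\rangle|}{\|v_k\|}\ge\|v_k\|-\|g_k+v_k\|\ge\|g_k\|-2\|g_k+v_k\|\ge\|g_k\|-2K^3\|c_k\|.$$
Thus $\|g_k\|\le C\delta_k^{1/2}$, as required.

Combining these estimates gives $\Theta_k(x_k)-\Theta_k(x_{k+1})\ge\chi_k^{2+\eta}/C$. Because $\{\sigma_k\}$ is nondecreasing, the partial sums of the left-hand side are at most $2K+K\sup_k\sigma_k$. This proves the bound on the series.

Finally, (1.4) with $m=0$ shows that at least $\lceil i/2\rceil$ Ritz values are $\ge\nu_k$. Hence $\nu_k\le K\lceil i/2\rceil^{-\beta}$, which bounds $i$.

(ii) Take $x=(y,u)\in\mathbb R\times\ell^2$, $f(x)=\frac12\|u\|^2$ and $c(x)=y$. Put $A_k^-y=(y,0)$ and $Z_ku=(0,u)$. Start from $y_0=0$ and $\|u_0\|=1$. Then $c_k=0$, $g_k=-v_k=u_k$ and $\chi_k=\|u_k\|$. The line-search makes $\|u_k\|$ decrease.

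Fix $L\ge\max(1,2^{1+\beta}\nu')$ and let $h=\lfloor(L/\nu_k)^{1/(1+\beta)}\rfloor\ge2$. Take the matrix of Proposition 2.3 with Gram matrix $G_h$ and curvatures $\nu_k$. Place it on an $h$-dimensional subspace of $\ell^2$ whose first basis vector is $v_k/\|v_k\|$, and extend it by zero. This defines $H_k$. By (2.11), its $h$ nonzero eigenvalues are at most $h\nu_k\le Lh^{-\beta}$. With $\hat u_k=u_k/\|u_k\|$, set
$$M_k(y,u)=\big(\langle\hat u_k,u\rangle,\ y\hat u_k+H_ku\big).$$
Assumptions 4.1 then hold with $K=L+1$.

The run has length $h\ge2$, so $J_ku_k$ is not parallel to $u_k$. Hence $u_{k+1}\ne0$, and the algorithm never stops. If $\|u_k\|$ were bounded away from zero, so would be $\nu_k$, and part (i) with $a=0$ would give a contradiction. Therefore $u_k\to0$.

Let $\gamma=(h-1)/(h+1)$. We have $\gamma^h\le e^{-2}$ and $1/(1-\gamma^2)\ge h/4$, so that
$$\tilde\lambda_k=\langle\hat u_k,J_ku_k\rangle=\frac{\|u_k\|}{\nu_k}\sum_{j=0}^{h-1}\gamma^{2j}\ge\frac{h\|u_k\|}{5\nu_k}\ge\frac{\|u_k\|^{1-a/a_*}}{C}\to\infty.$$
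Since $\sigma_k\ge\|\tilde\lambda_k\|$, the proof is complete. □

Under the conditions of part (i), at most $C\epsilon^{-2-a/a_*}$ iterations have $\chi_k\ge\epsilon$, whatever the mesh. The exponent $a=1$ lies outside the admissible range for every finite $\beta$.

Part (ii) concerns the penalty parameter only: the iterates of the example do converge. The example also uses the freedom, granted by the convergence theory of [1], to choose operators $M_k$ other than the Hessian of the Lagrangian.

## 5 Conclusion

The curvature test looks at one direction at a time, yet it constrains the whole list of Ritz values through (1.4). For a compact operator, these inequalities determine the worst-case number of inner iterations to within a factor of two. Under given eigenvalue bounds with $h_l\ge1$, they determine the worst case of the $l$th eigenvalue of $J$ to within a constant factor. They also identify how fast the threshold of a truncated SQP algorithm may decrease if its penalty parameter is to remain bounded independently of the mesh.

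Three questions are left open. We do not know the exact constant in Theorem 3.3(iii) for $\beta>1$. We do not know whether the exponent $a_*$ can be increased when $M_k$ is the exact Hessian. Finally, the effect of rounding errors on (1.4) has not been examined.

## References

[1] L. Chauvier, A. Fuduli, J.Ch. Gilbert (2001). A truncated SQP algorithm for solving nonconvex equality constrained optimization problems. Rapport de recherche 4346, INRIA.

[2] R.S. Dembo, T. Steihaug (1983). Truncated-Newton algorithms for large-scale unconstrained optimization. *Mathematical Programming*, 26, 190–212.

[3] F.R. Gantmacher, M.G. Krein (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems* (revised edition). AMS Chelsea.

[4] L. Grippo, F. Lampariello, S. Lucidi (1989). A truncated Newton method with nonmonotone line search for unconstrained optimization. *Journal of Optimization Theory and Applications*, 60, 401–419.

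[5] M.R. Hestenes, E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49, 409–436.

[6] C.R. Hobby, J.R. Rice (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16, 665–670.

[7] M. Kac, W.L. Murdock, G. Szegő (1953). On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2, 767–800.

[8] A. Lim, F. Roosta (2023). Complexity guarantees for nonconvex Newton-MR under inexact Hessian information. arXiv:2308.09912.

[9] Y. Liu, F. Roosta (2022). MINRES: from negative curvature detection to monotonicity properties. arXiv:2206.05732.

[10] D.Q. Mayne, E. Polak (1982). A superlinearly convergent algorithm for constrained optimization problems. *Mathematical Programming Study*, 16, 45–61.

[11] A. Pinkus (1985). *n-Widths in Approximation Theory*. Springer, Berlin.

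[12] C.W. Royer, M. O'Neill, S.J. Wright (2020). A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*, 180, 451–488.

[13] D.S. Scott (1979). How to make the Lanczos algorithm converge slowly. *Mathematics of Computation*, 33, 239–247.

[14] O. Smee, F. Roosta (2024). Inexact Newton-type methods for optimisation with nonnegativity constraints. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235.
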